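# A Sharp Threshold for Size-Independent Fixed-Time Nash Equilibrium Seeking Without Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when fixed-time Nash equilibrium seeking without communication admits a deadline that is independent of the number $N$ of players. The games have a $\kappa$-strongly monotone and $L$-Lipschitz pseudo-gradient, and are played on a family of bounded-degree graphs whose balls grow at exponential rate $g$. If $g<(L+\kappa)/(L-\kappa)$, a decoupled law with a single tuning reaches the equilibrium by a single deadline, on every graph and from every initial condition. Under uniform bounds on the costs, a model-free version does the same in a semi-global practical sense. If $g>(L+\kappa)/(L-\kappa)$, no finite list of continuous, forward complete learning rules that measure only a player's own cost and partial derivative meets a common deadline, even approximately. For potential games in this class, the threshold is $(\sqrt L+\sqrt\kappa)^2/(\sqrt L-\sqrt\kappa)^2$. On graphs of degree at most three, the critical values of $L/\kappa$ are therefore $3$ and $17+12\sqrt2$. Above them, the optimal worst-case time for time-invariant rules with bounded states is $\Theta(\ln N)$.

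## I. Introduction

In large networked systems, the cost of each agent often depends on the actions of only a few neighbors, and agents are added long after the controllers have been tuned. A Nash equilibrium seeking (NES) algorithm for such a system should keep its performance as the network grows.

Model-free NES dynamics based on extremum seeking were studied in [4]. Using fixed-time stability [5], Poveda, Krstić and Başar [1] obtained NES dynamics whose settling-time bound is independent of the initial conditions. Their bound is also independent of $N$. Their players run a fast consensus protocol, whose role is to give everyone the norm of the pseudo-gradient. A decoupled fixed-time law, in which each player uses only its own partial derivative, appears in [2], and was extended to potential games with dynamic plants in [3]. Prescribed-time designs such as [6] again use a communication graph. These works give sufficient conditions. We are not aware of a lower bound showing what is lost in settling time when communication is removed. The impossibility theorem of Hart and Mas-Colell [7] concerns convergence itself, which is not in doubt for strongly monotone games.

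In this paper we show that what can be lost is the independence of $N$. For bounded-degree networks we determine when this happens, apart from a boundary case. The settling time is governed by the logarithm of a discounted count of the players. The count stays bounded when the graphs grow more slowly than an explicit function of $L/\kappa$. When they grow faster, we construct games that delay every continuous, forward complete communication-free rule, even with memory, dithers and synchronized clocks.

Several ingredients have precedents. Size-independent estimates in the maximum norm are the subject of scalable stability [8]. Our upper bound uses exponential weights in the manner of Combes and Thomas [9], together with a Lyapunov function of the classical Lur'e–Persidskii type. For potential games, our threshold is the inverse square of the decay rate of Demko, Moss and Smith [10]. Related decay estimates for network optimization and network games are given in [11], [12]. Our lower bound hides information behind flat regions of the costs, as do the zero-chain functions of oracle complexity [13]. The main task here is to create these regions on an arbitrary graph without giving up any part of the threshold.

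Section II fixes the notation and Section III states the results. Section IV contains the proofs, Section V works out examples, and Section VI concludes.

## II. Notation and Definitions

We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, and $\|\cdot\|$ for the spectral norm. A function $\beta(r,t)\ge0$ is of class $\mathcal{KL}$ if it is nondecreasing in $r$, nonincreasing in $t$, and tends to zero as $r\to0$ or $t\to\infty$. The upper right Dini derivative is $D^+$.

Graphs are finite, undirected and connected, with distance $d(i,j)$. For $b\ge1$, the *discounted size* of a graph $\mathcal G$ is

$$N_b(\mathcal G):=\max_{o}\sum_{j}b^{-d(o,j)} .$$

In particular, $N_1(\mathcal G)=N$. The *growth rate* of a family $\mathcal F$ of graphs with a common degree bound is

$$g(\mathcal F):=\limsup_{r\to\infty}\Big(\sup_{\mathcal G\in\mathcal F}\max_o\#\{j:d(o,j)\le r\}\Big)^{1/r}.$$

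By the root test, $N_b$ is bounded on $\mathcal F$ if $b>g(\mathcal F)$. It is unbounded if $1\le b<g(\mathcal F)$, because $N_b$ is at least $b^{-r}$ times the size of any ball of radius $r$.

## III. Fixed-Time Nash Equilibrium Seeking Without Communication

The players are the vertices of a graph $\mathcal G$. Player $i$ chooses $u_i\in\mathbb R$ and has cost $J_i(u)$. The pseudo-gradient $G$ has entries $G_i=\partial J_i/\partial u_i$. The graph describes only who affects whom, and it carries no messages. We fix $0<\kappa<L$ throughout.

**Assumption 1.** Each $J_i$ is $\mathcal C^2$ and depends only on the actions $u_j$ with $d(i,j)\le1$. The map $G$ is $L$-Lipschitz, and $(u-u')^\top(G(u)-G(u'))\ge\kappa|u-u'|^2$ for all $u,u'$. □

Such a game has a unique Nash equilibrium $u^*$, which is the zero of $G$. Let $\Gamma_S(\mathcal G)$ be the class of these games. Let $\Gamma_P(\mathcal G)$ be the subclass of potential games, for which $G$ is a gradient. The symbol $\star$ stands for either $S$ or $P$. Define

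$$\kappa_S(b):=\kappa-\sqrt{L^2-\kappa^2}\,\frac{b-1}{2\sqrt b},\qquad \kappa_P(b):=\kappa-(L-\kappa)\frac{(\sqrt b-1)^2}{4\sqrt b}. \tag{1}$$

These functions equal $\kappa$ at $b=1$, decrease strictly on $[1,\infty)$, and vanish respectively at

$$b_S:=\frac{L+\kappa}{L-\kappa},\qquad b_P:=\left(\frac{\sqrt L+\sqrt\kappa}{\sqrt L-\sqrt\kappa}\right)^2 . \tag{2}$$

### A. Deadlines Below the Threshold

Fix $k>0$ and $0<p<1<q$. The decoupled law of [2] is

$$\dot u_i=-k\phi(G_i(u)),\qquad \phi(s):=\operatorname{sgn}(s)\big(|s|^p+|s|^q\big). \tag{3}$$

For $1\le b<b_\star$ and $Z\ge1$, define

$$T^*:=\frac{1}{k\kappa_\star(b)}\left(\frac{1+p}{1-p}+\frac{q+1}{q-1}+\ln Z\right). \tag{4}$$

**Theorem 1.** Let $1\le b<b_\star$ and $Z\ge1$. There is $\beta\in\mathcal{KL}$ such that:

1. For every graph with $N_b(\mathcal G)\le Z$ and every game in $\Gamma_\star(\mathcal G)$, all maximal solutions of (3) are defined on $[0,\infty)$ and satisfy $|u(t)-u^*|_\infty\le\beta(|u(0)-u^*|_\infty,t)$.
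2. $\beta(r,t)=0$ for all $r\ge0$ and $t\ge T^*$. □

Taking $b=1$ and $Z=N$ shows that (3) settles in time $O((1+\ln N)/(k\kappa))$ on every graph, whatever the value of $L$.

When only costs are measured, we use

$$u_i=\hat u_i+a\mu_i,\qquad \dot{\hat u}_i=-k\phi(x_i),\qquad \varepsilon_1\dot x_i=-x_i+\tfrac2aJ_i(u)\mu_i, \tag{5}$$

where $\mu_i(t)=\cos(\omega_it/\varepsilon_2+\varphi_i)$ can be generated by a linear oscillator. The phases are arbitrary. The $\omega_i$ are positive integers that differ for adjacent players. Frequencies are thus reused, as in [14], and $\Delta+1$ of them suffice when the degrees are at most $\Delta$.

**Assumption 2.** For every $i$, the quantities $|J_i(u^*)|$, $|\nabla J_i(u^*)|$ and $\sup_u\|\nabla^2J_i(u)\|$ are at most $M$. □

**Theorem 2.** Let $b,Z,\beta$ be as in Theorem 1. For all $M,\delta,\nu>0$ there is $\zeta^*>0$ with the following property. Suppose that $a,\varepsilon_1,\varepsilon_2>0$ satisfy

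$$\zeta:=\varepsilon_1+a+\frac{\varepsilon_2}{a\varepsilon_1}\le\zeta^*.$$

Take any graph with $N_b(\mathcal G)\le Z$ and any game in $\Gamma_\star(\mathcal G)$ satisfying Assumption 2. Then every maximal solution of (5) with $|\hat u(0)-u^*|_\infty\le\delta$ and $|x(0)|_\infty\le\delta$ is defined on $[0,\infty)$ and satisfies

$$|u(t)-u^*|_\infty\le\beta(|\hat u(0)-u^*|_\infty,t)+\nu\qquad\text{for all }t\ge0.\quad\square$$

This estimate has the form of those in [1]. It uses no communication, and the small parameters depend on the network only through $Z$.

### B. Lower Bounds Above the Threshold

A *communication-free rule* is a system

$$\dot z=F(t,z,y),\qquad u_i=h(t,z),\qquad z(0)=z^0\in\mathbb R^n, \tag{6}$$

where $F$ and $h$ are continuous for $t\ge0$. The designer chooses $n,F,h$ and $z^0$. In a game, player $i$ feeds its rule with $y=(J_i(u),G_i(u))$. Different players may use different rules, and solutions need not be unique.

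We test a rule in isolation by feeding it with

$$y=\big(\tfrac m2u_i^2,\;mu_i\big)+w(t), \tag{7}$$

where $m\in(\kappa,L)$ and $w$ is continuous. The rule is *forward complete* if, for each such $m$ and for $w=0$, all maximal solutions are defined on $[0,\infty)$. It is *stationary* if, in addition, $F$ and $h$ do not depend on $t$ and, for each $m$, these solutions lie in a common bounded set.

Given $m$, $B>0$ and $\varrho\ge1$, a rule has *reaction time at least $\tau$ on $[0,T]$* if every solution of (6)–(7) on an interval $[0,t_1]$ satisfies $|u_i(t_1)|<\varrho$ whenever

$$0\le t_0\le t_1\le\min\{T,t_0+\tau\},\qquad w=0\text{ on }[0,t_0],\qquad |w|_\infty\le B\varrho^2\text{ on }[0,t_1].$$

In words, a bounded disturbance needs time $\tau$ to push the action out of $(-\varrho,\varrho)$. Lemma 2 below shows that, for large $\varrho$, every forward complete rule has a positive reaction time on a finite horizon.

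**Theorem 3.** Let $b>b_\star$ and $\Delta\ge2$. There are $m\in(\kappa,L)$ and $B,c>0$, depending only on $\star,\kappa,L,b,\Delta$, with the following property. For every graph $\mathcal G$ of degree at most $\Delta$ and every $\varrho\ge1$, there is a smooth game in $\Gamma_\star(\mathcal G)$ such that, if all players use rules with reaction time at least $\tau>0$ on $[0,T]$, then every solution satisfies

$$|u(t)-u^*|_\infty>\varrho\quad\text{for all }t\le\min\big\{T,\ \tau\,(c\ln N_b(\mathcal G)-1)\big\}$$

in its domain. □

Theorems 1 and 3 thus bound the settling time by $\ln N_b(\mathcal G)$ from both sides, with $b$ on either side of the same value $b_\star$.

**Corollary 1.** Let $\mathcal F$ be a family of graphs with a common degree bound.

1. If $g(\mathcal F)<b_\star$, then (3) has one settling time for all games in $\Gamma_\star(\mathcal G)$, all $\mathcal G\in\mathcal F$, and all initial conditions. This time can be prescribed through $k$.
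2. If $g(\mathcal F)>b_\star$, take any finite list of forward complete rules and any $T,\nu>0$. There are $\mathcal G\in\mathcal F$ and a game in $\Gamma_\star(\mathcal G)$ in which no solution satisfies $|u(t)-u^*|_\infty\le\nu$ at any time $t\le T$, however the rules are assigned to the players. □

**Corollary 2.** Let $\Delta-1>b_\star$. For every finite list of stationary rules and every $\nu>0$, there is $c'>0$ with the following property. For all large $N$, there is an $N$-player game of class $\Gamma_\star$, on a tree of degree at most $\Delta$, in which $|u(t)-u^*|_\infty>\nu$ for $t\le c'\ln N$. The order $\ln N$ attained by (3) is therefore optimal. □

**Remark 1.** Without a degree bound, Corollary 2 applies for every $L/\kappa>1$, even to potential games. These games satisfy both sets of hypotheses on the game in [1]. In them, the flow $\dot u=-kG(|G|^{p-1}+|G|^{q-1})$ of [1], which requires the shared scalar $|G|$, settles in a time independent of $N$. □

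**Remark 2.** Theorem 3 allows rules that depend on the network. It then says that meeting a fixed deadline forces the smallest reaction time to be $O(1/\ln N_b)$. Conversely, retuning (3) with $k$ proportional to $\ln N$ meets a fixed deadline. Gains that become infinite at a prescribed time are excluded by the continuity of $F$. □

## IV. Stability and Convergence Analysis

Steps 1–3 prove the upper bounds. Steps 4–7 prove Theorem 3, and Step 8 proves the corollaries.

*Step 1: Weighted Monotonicity.* For a vertex $o$, let $\langle v,v'\rangle_o:=\sum_jb^{-d(o,j)}v_jv'_j$, with norm $\|\cdot\|_o$.

**Lemma 1.** Let $1\le b<b_\star$. Suppose that $A_{ij}=0$ when $d(i,j)>1$, that $\|A\|\le L$, and that $x^\top Ax\ge\kappa|x|^2$ for all $x$. If $\star=P$, suppose also that $A$ is symmetric. Then $\langle v,Av\rangle_o\ge\kappa_\star(b)\|v\|_o^2$ for all $o$ and $v$. □

*Proof:* Write $b=e^{2\epsilon}$, $d_j=d(o,j)$ and $x_j=e^{-\epsilon d_j}v_j$, and normalize so that $|x|=1$. For $l\in\{-1,0,1\}$, let $s_l$ be the sum of $x_iA_{ij}x_j$ over the pairs with $d_i-d_j=l$. No other pairs contribute. With $s_\pm:=s_1\pm s_{-1}$, we have

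$$\langle v,Av\rangle_o=s_0+s_+\cosh\epsilon-s_-\sinh\epsilon. \tag{8}$$

Evaluating the quadratic form of $A$ at $x$ and at $((-1)^{d_j}x_j)_j$ gives $\kappa\le s_0\pm s_+\le L$. Evaluating its sesquilinear form at the complex unit vector $(\mathrm i^{d_j}x_j)_j$ gives $s_0^2+s_-^2\le L^2$.

If $A$ is symmetric, then $s_-=0$. Since $|s_+|\le(L-\kappa)/2$, expression (8) is at least $\kappa-\frac{L-\kappa}2(\cosh\epsilon-1)=\kappa_P(b)$.

For $\star=S$, put $L_0=\sqrt{L^2-\kappa^2}$. We have $|s_+|\le s_0-\kappa$ and, by concavity,

$$|s_-|\le\sqrt{L^2-s_0^2}\le L_0-\frac{\kappa}{L_0}(s_0-\kappa).$$

Hence (8) is at least

$$\kappa-L_0\sinh\epsilon+(s_0-\kappa)\Big(1-\cosh\epsilon+\frac\kappa{L_0}\sinh\epsilon\Big).$$

The first two terms equal $\kappa_S(b)$. Since $b<b_S$, we have $\kappa/L_0>\sinh\epsilon$, so the last factor is at least $\cosh^2\epsilon-\cosh\epsilon\ge0$. ∎

*Step 2: Proof of Theorem 1.* Write $\kappa_b=\kappa_\star(b)$. Lemma 1 applies to the Jacobians of $G$ and to their averages. Since $1+\deg(o)/b\le Z$, each row of such a matrix $A$ has at most $bZ$ nonzero entries. Thus $|Av|_\infty\le L_1|v|_\infty$, where $L_1:=L\sqrt{bZ}$.

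Now $G(u)=A(u-u^*)$ for an averaged Jacobian $A$. Lemma 1 gives, for each $o$,

$$\kappa_b|u_o-u_o^*|\le\kappa_b\|u-u^*\|_o\le\|G(u)\|_o\le\sqrt Z\,|G(u)|_\infty .$$

Let $\Phi(s)=\int_0^s\phi$, and define

$$V_o(u):=\sum_jb^{-d(o,j)}\Phi(G_j(u)),\qquad V:=\max_oV_o .$$

Then $\Phi(|G|_\infty)\le V\le Z\Phi(|G|_\infty)$. Consequently,

$$\underline\alpha(|u-u^*|_\infty)\le V(u)\le\overline\alpha(|u-u^*|_\infty), \tag{9}$$

where $\underline\alpha(r)=\Phi(\kappa_br/\sqrt Z)$ and $\overline\alpha(r)=Z\Phi(L_1r)$.

We have $\Phi(s)\le|s||\phi(s)|$, and $|\phi(s)|$ dominates each of $|s|^p$, $|s|$ and $|s|^q$. Therefore

$$\phi^2\ge\max\{\Phi^{\bar p},\Phi,\Phi^{\bar q}\},\qquad \bar p:=\frac{2p}{1+p}<1<\bar q:=\frac{2q}{1+q}.$$

Let $o$ attain the maximum in $V$, and apply $\phi$ entrywise. Then

$$\|\phi(G)\|_o^2\ge\sigma(V):=\max\{V^{\bar p},\,V,\,Z^{1-\bar q}V^{\bar q}\}. \tag{10}$$

The first bound uses $\Phi(G_j)\le V$, and the third is Jensen's inequality.

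For later use, consider the perturbed system $\dot u=-k(\phi(G(u))+e)$. By Lemma 1,

$$\dot V_o\le-k\kappa_b\|\phi(G)\|_o^2+kL_1\sqrt Z\,|e|_\infty\|\phi(G)\|_o .$$

The derivative $D^+V$ is the largest $\dot V_o$ among the maximizing vertices. Thus, for $0\le\vartheta<1$,

$$L_1\sqrt Z\,|e|_\infty\le\vartheta\kappa_b\sqrt{\sigma(V)}\quad\Longrightarrow\quad D^+V\le-(1-\vartheta)k\kappa_b\sigma(V). \tag{11}$$

Let $\Theta(v)=\int_0^vds/\sigma(s)$. Splitting the integral at $1$ and $Z$ gives

$$\Theta(\infty)=\frac1{1-\bar p}+\ln Z+\frac1{\bar q-1}=k\kappa_bT^*.$$

For $e=0$ and $\vartheta=0$, (11) yields $\Theta(V(u(t)))\le[\Theta(V(u(0)))-k\kappa_bt]_+$. By (9), solutions are bounded and hence defined for all $t\ge0$. The theorem follows with

$$\beta(r,t):=(\Theta\circ\underline\alpha)^{-1}\big([\Theta(\overline\alpha(r))-k\kappa_bt]_+\big).\qquad∎$$

*Step 3: Proof of Theorem 2.* General averaging theorems give constants that depend on the dimension, so we estimate directly. Let $\zeta\le1$, and let $C$ denote constants depending only on $\kappa,L,b,Z,k,p,q,M,\delta$.

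Put $\xi=x-G(\hat u)$, so that $|\xi(0)|_\infty\le X:=(1+L_1)\delta$. Consider the maximal interval on which

$$V(\hat u)<\overline\alpha(\delta)+1,\qquad|\xi|_\infty<X+1. \tag{12}$$

On it, $|\hat u-u^*|_\infty$, $|x|_\infty$ and $|\dot{\hat u}|_\infty$ are at most $C$. Each cost involves at most $bZ$ actions. Hence $J_i(\hat u)$, $\nabla J_i(\hat u)$, $V_o(\hat u)$ and their time derivatives are also bounded by $C$. Taylor's formula gives

$$\varepsilon_1\dot\xi_i=-\xi_i+\frac2aJ_i(\hat u)\mu_i+G_i(\hat u)(2\mu_i^2-1)+2\sum_{j:\,d(i,j)=1}\frac{\partial J_i}{\partial u_j}(\hat u)\,\mu_i\mu_j+\rho_i,$$

with $|\rho_i|\le C(a+\varepsilon_1)$.

Adjacent frequencies differ. The terms containing $\mu$ are therefore a sum of at most $2bZ$ signals $f(t)\cos(lt/\varepsilon_2+\psi)$, with $l\ge1$ an integer and $|f|,|\dot f|\le C/a$. One integration by parts bounds the convolution of such a signal with $\varepsilon_1^{-1}e^{-t/\varepsilon_1}$ by $C\varepsilon_2/(a\varepsilon_1)$. Hence

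$$|\xi(t)|_\infty\le Xe^{-t/\varepsilon_1}+C\zeta. \tag{13}$$

Fix $\vartheta\in(0,1)$, and put $Y=\Theta(V(\hat u))$ and $t_0=\sqrt\zeta$. On $[0,t_0]$, $V$ increases by at most $Ct_0$. For small $\zeta$, it follows that $Y(t)\le Y(0)-k\kappa_bt+\vartheta$ there.

For $t\ge t_0$, (13) gives $|\xi|_\infty\le Xe^{-1/\sqrt\zeta}+C\zeta$. By uniform continuity of $\phi$ on bounded sets, $e=\phi(x)-\phi(G(\hat u))$ tends to zero uniformly as $\zeta\to0$. For small $\zeta$, (11) then gives $D^+Y\le-(1-\vartheta)k\kappa_b$ whenever $Y\ge\vartheta$. Combining the two intervals,

$$Y(t)\le[Y(0)-(1-\vartheta)k\kappa_bt]_++\vartheta\le[Y(0)-k\kappa_bt]_++\vartheta(1+\Theta(\infty)). \tag{14}$$

Choose first $\vartheta$ and then $\zeta^*$ small. By (13) and (14), the solution stays away from the boundary of (12), so it exists for all $t\ge0$. The map $(\Theta\circ\underline\alpha)^{-1}$ is uniformly continuous on $[0,\Theta(\overline\alpha(\delta)+1)]$. Thus (14) gives $|\hat u(t)-u^*|_\infty\le\beta(|\hat u(0)-u^*|_\infty,t)+\nu/2$. Requiring $\zeta^*\le\nu/2$ accounts for the dither. ∎

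*Step 4: A Tree with Many Slow Players on Every Branch.* We now begin the proof of Theorem 3. Write $b=\lambda^2\gamma^2$ with $\lambda>\sqrt{b_\star}$ and $\gamma>1$, and set

$$r_{\min}:=\sqrt{\frac{1-1/\gamma}{\Delta}},\qquad c:=\frac1{2\ln(1/r_{\min})}.$$

Let $o$ attain $N_b(\mathcal G)$, and let $S_l$ be the number of vertices at distance $l$ from $o$. Let $E=\max_lS_l(\lambda^2\gamma)^{-l}$, attained at $l=R$. Then $N_b\le E\sum_l\gamma^{-l}=E/(1-1/\gamma)$, and therefore

$$c\ln E>c\ln N_b-1. \tag{15}$$

If $R=0$, then $E=1$ and the theorem is vacuous. Assume $R\ge1$.

Take a breadth-first tree rooted at $o$ and cut it at depth $R$. Let $n_i$ be the number of depth-$R$ vertices in the subtree of $i$. Keep the root and, recursively, keep a child $j$ of a kept vertex $i$ if $n_j\ge r_{\min}^2n_i$. The discarded children of $i$ carry at most $(1-1/\gamma)n_i$. So, if $i$ has depth less than $R$, its kept children carry at least $n_i/\gamma>0$. The kept vertices therefore form a tree $\mathcal T$ whose leaves all have depth $R$. From now on, parents, children and leaves refer to $\mathcal T$.

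For a child $j$ of $i$, define $r_j>0$ by $r_j^2=n_j/\sum_{j'}n_{j'}$, where $j'$ runs over the children of $i$. Then

$$\sum_{j\text{ child of }i}r_j^2=1,\qquad r_{\min}^2\le r_j^2\le\gamma n_j/n_i. \tag{16}$$

Along any path from the root to a leaf, the ratios telescope, so

$$\prod_j\lambda^2r_j^2\le(\lambda^2\gamma)^R/S_R=1/E.$$

Define amplitudes by $v_o=1$ and $v_j=\max\{1,\lambda r_jv_i\}$ for each child $j$ of $i$. Set $v_j=0$ outside $\mathcal T$. On every edge of $\mathcal T$,

$$v_j\ge\lambda r_jv_i,\qquad r_{\min}\le v_j/v_i\le\lambda. \tag{17}$$

Call $j$ *slow* if $v_j=1$. If $j$ is slow, then $v_j\le\lambda r_jv_i/r_{\min}$. Otherwise, $v_j=\lambda r_jv_i$. A path from the root to a leaf with $l$ slow vertices other than the root therefore satisfies

$$1\le v_{\rm leaf}\le E^{-1/2}r_{\min}^{-l}.$$

Hence $l\ge c\ln E$. The root is slow as well, so *every such path contains at least $c\ln E$ slow vertices other than its leaf.*

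*Step 5: A Quadratic Game with Equilibrium $v$.* Choose $\eta>0$ so small that $m:=\kappa+\eta<L':=L-\eta$, and that the threshold (2) for the pair $(m,L')$ is still below $\lambda^2$. Define $\iota$, $\ell$ and the edge functions $Q_j$ by the following table. The last column restates the choice of $\eta$, using (1).

| $\star$ | $\iota$ | $\ell$ | $Q_j(s,s')$ | Inequality |
|---|---|---|---|---|
| $S$ | $0$ | $\frac12\sqrt{L'^2-m^2}$ | $\ell r_jss'$ | $m\le\ell(\lambda-1/\lambda)$ |
| $P$ | $1$ | $\frac14(L'-m)$ | $\frac\ell2(s'-r_js)^2$ | $m\le\ell(\lambda+1/\lambda-2)$ |

Write $i^-$ for the parent of $i$. Given weights $\theta_j\in[0,1]$, consider the costs

$$J_i(u)=\frac m2u_i^2+\theta_iQ_i(u_{i^-},u_i)+(2\iota-1)\sum_{j\text{ child of }i}\theta_jQ_j(u_i,u_j)-f_iu_i. \tag{18}$$

Terms for missing edges are omitted, and $f_i=0$ unless $i$ is a leaf. Players outside $\mathcal T$ have cost $\frac m2u_i^2$.

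Let $D$ be the matrix whose only nonzero entries are $D_{jj^-}=r_j$. By (16), $\|D\|\le1$. Let $\Lambda=\operatorname{diag}(\theta_j)$, with zeros at the root and outside $\mathcal T$. The Jacobian of the pseudo-gradient is

$$A(\theta)=\begin{cases}mI+\ell(\Lambda D-D^\top\Lambda),&\star=S,\\ mI+\ell(I-D)^\top\Lambda(I-D),&\star=P.\end{cases}$$

In the first case, the second term is skew-symmetric with norm at most $2\ell$. In the second case, it is positive semidefinite with norm at most $4\ell$. Hence, for all weights in $[0,1]$,

$$x^\top A(\theta)x\ge m|x|^2,\qquad\|A(\theta)\|\le L'. \tag{19}$$

We choose the weights from the root downward. Put $H_o=m$ and $H_j=mv_j+\theta_j\,\partial_2Q_j(v_{j^-},v_j)$. We maintain

$$0<H_i\le\ell(\lambda-\iota)v_i, \tag{20}$$

which holds at the root by the table. Given (20) at $i$, set for each child $j$

$$\theta_j:=\frac{r_jH_i}{\ell(v_j-\iota r_jv_i)}.$$

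By (17), the denominator is at least $\ell(\lambda-\iota)r_jv_i$, so $\theta_j\in(0,1]$. By (16),

$$G_i(v)=H_i-\sum_j\theta_j\ell r_j(v_j-\iota r_jv_i)=H_i\Big(1-\sum_jr_j^2\Big)=0 .$$

It remains to check (20) at $j$.

- For $\star=S$, we have $H_j=mv_j+\theta_j\ell r_jv_i\le(m+\ell/\lambda)v_j\le\ell\lambda v_j$.
- For $\star=P$, we have $H_j=mv_j+r_jH_i\le(m+\ell(1-1/\lambda))v_j\le\ell(\lambda-1)v_j$.

Finally, set $f_j=H_j$ at the leaves. Then $G(v)=0$.

*Step 6: Switching Off the Couplings.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one near zero and vanishes outside $(-1,1)$. For $W\ge1$, put $K=2\varrho e^W$. For each edge $(j^-,j)$, define on $\mathbb R^2$

$$\chi_j(\mathbf s):=\chi\Big(\frac1W\ln\frac{|\mathbf s|}{|\mathbf s_j|}\Big),\qquad\mathbf s_j:=K(v_{j^-},v_j),$$

with $\chi_j(0)=0$. The game of Theorem 3 is (18), with $Q_j$ replaced by $\chi_jQ_j$ and $f_j$ replaced by $Kf_j$. It has three properties.

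*(a) It belongs to $\Gamma_\star(\mathcal G)$.* The first and second derivatives of $\chi_j$ are $O(1/(W|\mathbf s|))$ and $O(1/(W|\mathbf s|^2))$, with constants depending only on $\chi$. Also, $|Q_j|\le\ell|\mathbf s|^2$ and $|\nabla Q_j|\le2\ell|\mathbf s|$. Hence

$$\|\nabla^2(\chi_jQ_j)-\chi_j\nabla^2Q_j\|\le C_\chi\ell/W.$$

The new Jacobian at $u$ is therefore $A(\theta')+\mathcal E$, where $\theta'_j=\theta_j\chi_j(u_{j^-},u_j)\in[0,1]$. The matrix $\mathcal E$ is a sum of $2\times2$ blocks, one for each edge, each of norm at most $C_\chi\ell/W$. Every vertex lies on at most $\Delta$ edges, so the Cauchy–Schwarz inequality gives $\|\mathcal E\|\le\Delta C_\chi\ell/W$.

Fix $W$ so that this is at most $\eta$. Then (19) gives Assumption 1. For $\star=P$, a potential is $\frac m2|u|^2+\sum_j\theta_j\chi_jQ_j-Kf^\top u$.

*(b) Its equilibrium is $u^*=Kv$.* All cutoffs equal one near this point, so Step 5 applies by linearity. In particular, $u_o^*=K>2\varrho$.

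*(c) Players see the isolated problem until an incident coupling is switched on.* Let $i\in\mathcal T$ be a non-leaf, and write its measurement in the form (7), with disturbance $w_i$. Since $|\mathbf s_j|\ge\sqrt2K$, every $\chi_j$ vanishes for $|\mathbf s|\le2\sqrt2\varrho$. Thus $w_i=0$ whenever the actions of $i$ and of its neighbors in $\mathcal T$ lie in $[-\varrho,\varrho]$.

If $i$ is also slow, then (17) shows that the cutoffs on its edges are supported in $|\mathbf s|\le2\sqrt2\,\varrho e^{2W}\lambda/r_{\min}$. It follows that $|w_i|_\infty\le B\varrho^2$ at every action profile, with $B$ depending only on $\star,\kappa,L,b,\Delta$.

*Step 7: Proof of Theorem 3.* Take any solution. Let $t_i$ be the first time in its domain, not exceeding $T$, at which $|u_i|\ge\varrho$. Set $t_i=\infty$ if there is none. The definition of reaction time gives $|u_i(0)|<\varrho$, so $t_i>0$.

Let $i\in\mathcal T$ be a non-leaf with $t_i<\infty$, and let $j$ be a neighbor in $\mathcal T$ with the least $t_j$. By (c), $w_i=0$ on $[0,\min\{t_i,t_j\}]$. An undisturbed rule does not reach $\pm\varrho$, so $t_j<t_i$. If $i$ is slow, the bound on $w_i$ and the reaction time give $t_j<t_i-\tau$.

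Suppose that $t_o<\infty$, and repeat this step starting from the root. The times decrease strictly, so no vertex is visited twice. The walk therefore descends $\mathcal T$ and ends at a leaf. By Step 4, $t_o>\tau c\ln E$.

By (15), $|u_o(t)|<\varrho$ for all times in the statement of the theorem. The same is true if $t_o=\infty$. Property (b) then gives $|u_o(t)-u_o^*|>\varrho$. ∎

*Step 8: Proofs of the Corollaries.*

**Lemma 2.** Fix $m\in(\kappa,L)$ and $B>0$. Consider a forward complete rule with $T<\infty$, or a stationary rule with $T=\infty$. The supremum $\varrho_0$ of $|u_i|$ over its undisturbed solutions up to time $T$ is finite. For every $\varrho\ge1$ with $\varrho>\varrho_0$, the rule has a positive reaction time on $[0,T]$. □

*Proof:* Let $T<\infty$. If all maximal solutions of a continuous initial value problem exist on $[0,T]$, then the union $\Omega$ of their graphs over $[0,T]$ is compact [15, §7]. Hence $\varrho_0<\infty$. For some $r>0$, we have $|h|<\varrho$ on the closed $r$-neighborhood $\Omega'$ of $\Omega$ in $[0,T]\times\mathbb R^n$.

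While $(t,z)\in\Omega'$ and $|w|_\infty\le B\varrho^2$, we have $|y|_\infty\le(m+B)\varrho^2$. So $(t,z)$ moves with speed at most some constant $\bar F$. A solution that is undisturbed until $t_0$ lies in $\Omega$ at that time, and it stays in $\Omega'$ for a further time $\tau=r/\bar F$.

For a stationary rule, omit the coordinate $t$ and let $\Omega$ be the closure of the set of undisturbed states. ∎

For part 1 of Corollary 1, choose $b\in(g(\mathcal F),b_\star)$ and apply Theorem 1 with $Z=\sup_{\mathcal F}N_b$.

For part 2, choose $b\in(b_\star,g(\mathcal F))$ and take $m,B,c$ from Theorem 3. Lemma 2 gives $\varrho\ge\max\{1,\nu\}$ and $\tau>0$ that serve all rules in the list. Since $N_b$ is unbounded on $\mathcal F$, some graph satisfies $\tau(c\ln N_b-1)\ge T$.

For Corollary 2, fill a rooted $(\Delta-1)$-ary tree level by level until it has $N$ vertices. Its last full level has depth $R\ge\log_{\Delta-1}N-2$. For $b\in(b_\star,\Delta-1)$, we have $N_b\ge((\Delta-1)/b)^R$. Now apply Lemma 2 and Theorem 3 with $T=\infty$. ∎

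## V. Examples

We take $p=1/2$ and $q=2$, which correspond to the exponents simulated in [1]. The two constant terms in (4) then add up to $6$.

*Lattices.* Every connected subgraph of $\mathbb Z^n$ has $N_b\le((b+1)/(b-1))^n$. Choose $b$ with $(b-1)/(b+1)=\kappa/(2L)$, so that $\kappa_S(b)\ge\kappa/2$. For any number of players, (3) settles within time

$$\frac2{k\kappa}\Big(6+n\ln\frac{2L}\kappa\Big).$$

*Graphs of bounded degree.* The family of all graphs of degree at most $\Delta\ge3$ has growth rate $\Delta-1$. By Corollary 1, the critical values of $L/\kappa$ for $\Gamma_S$ and $\Gamma_P$ are, respectively,

$$\frac\Delta{\Delta-2}\qquad\text{and}\qquad\left(\frac{\sqrt{\Delta-1}+1}{\sqrt{\Delta-1}-1}\right)^2 .$$

For $\Delta=3$, they equal $3$ and $17+12\sqrt2$. In this case $N_b\le1+3/(b-2)$ for $b>2$, which gives the following.

| Class | $L/\kappa$ | Worst-case time |
|---|---|---|
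| $\Gamma_S$ | $2$ | below $31/(k\kappa)$ under (3), for all $N$ (take $b=9/4$) |
| $\Gamma_S$ | $4$ | at least of order $\ln N$ for every stationary rule |
| $\Gamma_P$ | $4$ | below $12/(k\kappa)$ under (3), for all $N$ (take $b=4$) |

The value $3$ can be seen directly. On a binary tree, let an interior player $i$ with children $j,j'$ have

$$G_i(u)=u_i+u_{i^-}-u_j-u_{j'}.$$

This is the identity plus a skew-symmetric map of norm at most $2\sqrt2$, so we may take $\kappa=1$ and $L=3$. Every constant profile solves the interior equations. The influence of the leaves can therefore cross the tree without decaying.

*Bounded initial errors.* Let $b=\Delta-1>b_\star$, and carry out Steps 5–7 on the complete $(\Delta-1)$-ary tree of depth $R$, with $r_j^2=1/(\Delta-1)$. Then $v_j=1$ for all $j$, and the delay is at least $R\tau$ within the horizon $T$. For fixed $\varrho$, both $|u^*|_\infty=K$ and the constant $M$ of Assumption 2 are independent of $R$. On these trees, the logarithmic delay therefore occurs with uniformly bounded initial errors and cost data, which is the setting of Theorem 2.

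## VI. Conclusions

For strongly monotone Lipschitz games on bounded-degree networks, the growth rate of the network decides whether a size-independent deadline can be met without communication. Below the threshold (2), the decoupled fixed-time law meets one, and so does its model-free version in a semi-global practical sense. Above it, no finite list of continuous, forward complete rules does.

The case $g(\mathcal F)=b_\star$ remains open. Our upper bound for potential games uses strong convexity, and does not cover the weaker gradient-dominance condition of [1]. Our lower bound does not cover players who observe their neighbors' actions, since those actions can carry messages.
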